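# Roots of the Variable Bandwidth in Local Polynomial Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal variable bandwidth $h/\alpha(X_j)$ of Fan and Gijbels (1992) is infinite at inflection points, where $\alpha$ has roots. We ask what such roots do to the estimator. The setting is a compactly supported kernel, a positive design density on an interval and finitely many roots of power type. We show that the roots compete with the point of estimation for the coefficients of the fitted polynomial, and we derive the resulting bias for every degree. If $m''$ has exactly one zero, simple and interior, the optimal local linear smoother has a boundary effect, with conditional MSE of order $n^{-3/5}$. On interior intervals it attains the predicted MISE when the zeros of $m''$ are simple, whereas the same formula used as a local bandwidth gives only $n^{-1/2}$, under a nondegeneracy condition. A suitable root also yields a square root law. For a sufficiently smooth curve and design, an explicit $\alpha$ depending on both gives the local linear smoother the rate $n^{-8/9}$ at each interior point where the formula is not clipped.

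## 1. Introduction

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of a pair $(X,Y)$, with design density $f$, regression function $m$ and conditional variance $\sigma^2$. Given a kernel $K$, a bandwidth $h=h_n$ and a function $\alpha\ge0$, put

$$W(x,t)=\frac{\alpha(t)}{h}K\Big(\frac{(t-x)\alpha(t)}{h}\Big).$$

The smoother of degree $p\ge1$ is $\hat m(x)=\hat P(x)$, where $\hat P$ minimizes

$$\sum_{j=1}^n\{Y_j-P(X_j)\}^2W(x,X_j) \tag{1.1}$$

over polynomials of degree at most $p$. The case $p=1$ is the estimator of Fan and Gijbels (1992), referred to below as FG. It attaches a bandwidth to each observation, as in Breiman, Meisel and Purcell (1977).

For $\alpha$ bounded away from zero, FG prove that the bias is of order $h^2$, both in the interior and at the boundary. They conclude that there are no boundary effects, and that Abramson's (1982) bias-reducing square root law has no counterpart for this estimator. They also find that the asymptotic mean integrated squared error (MISE) is minimized by $\alpha=\{f(m'')^2/\sigma^2\}^{1/5}$.

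This function vanishes at every inflection point. Remark 1 of FG states, without proof, that finitely many roots make no difference. Our question is what the roots actually do.

Observations close to a root have bandwidths of order one, so they enter the fit at every $x$. Their total weight is small, but their distance from $x$ gives them high leverage. We show that the fit approaches a polynomial determined by interpolation conditions at $x$ *and at the roots*, and that a ranking of these conditions gives the order of the bias.

Both conclusions above are then reversed. The optimal bandwidth produces a boundary effect, and a square root law exists. On the other hand, we confirm FG's informal preference for the bandwidth $h/\alpha(X_j)$ over $h/\alpha(x)$, and show that it is a matter of rates.

The closest earlier work concerns density estimation. There, remote observations with large bandwidths can spoil Abramson's estimator [Terrell and Scott (1992); Hall, Hu and Marron (1995)], and clipping is a remedy [McKay (1993)]. That effect is additive: the extra bias is the total remote weight. In (1.1) the extra bias can be much larger or much smaller than this weight. Hermite interpolation as a limit of approximation on shrinking sets of unequal sizes is known in approximation theory [Chui, Diamond and Raphael (1984)]. Here we need the size of the error at $x$ as well as the limit.

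A fourth-order variable bandwidth law for the Nadaraya–Watson estimator is given by Nakarmi, Sang and Ge (2021). For local linear fitting, Choi and Hall (1998) and Cheng, Huang, Liu and Peng (2018) reduce the bias by shifting or combining fits. Our law uses the single fit (1.1), with a symmetric nonnegative kernel.

Section 2 gives the general result, and Section 3 applies it to the optimal bandwidth. Section 4 compares the two kinds of variable bandwidth, and Section 5 presents the square root law. Section 6 discusses the scope of the results. All proofs are in Section 7.

## 2. Asymptotic properties in the presence of roots

Write $b_n(x)$ and $v_n^2(x)$ for the bias and variance of $\hat m(x)$ given $X_1,\dots,X_n$. Let $\mathrm{MSE}(x)=b_n^2(x)+v_n^2(x)$ and $\mu_2=\int u^2K(u)\,du$. Condition (A) is assumed throughout.

**(A)** $K$ is an even Lipschitz probability density, positive exactly on $(-1,1)$. The design has support $[0,1]$, on which $f$ and $\sigma$ are positive and Lipschitz, and $m\in C^{p+2}[0,1]$.

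**(B)** $\alpha$ is continuous on $[0,1]$, has roots $z_1,\dots,z_N$ only, and is locally Lipschitz elsewhere. For positive constants $a_i$ and $\theta_i$,

$$\alpha(t)\sim a_i|t-z_i|^{1/\theta_i}\qquad\text{as }t\to z_i .$$

Moreover $h\to0$, $nh^3\to\infty$ and $nh^{\theta_i}\to\infty$ for each $i$.

We estimate $m$ at $x=z_0+ch$, where $\alpha(z_0)>0$. For an *interior point*, $0<z_0<1$ and $c=0$. For a *boundary point*, $z_0=0$ and $c\ge0$ is fixed. To the sites $z_0,\dots,z_N$ attach the measures

$$\begin{aligned}
\nu_0(du)&=f(z_0)\,\alpha(z_0)K\{\alpha(z_0)(u-c)\}\,du,\\
\nu_i(du)&=f(z_i)\,a_i|u|^{1/\theta_i}K\{a_i|u|^{1/\theta_i}(z_i-z_0)\}\,du,\qquad i\ge1 .
\end{aligned}$$

They are restricted to $u\ge0$ if the site is $0$, and to $u\le0$ if it is $1$. Let $\pi_{ir}$ be the monic orthogonal polynomial of degree $r$ for $\nu_i$, and let $\gamma_{ir}=\int\pi_{ir}^2\,d\nu_i>0$.

A pair $q=(i,r)$, $r\ge0$, stands for the condition that the fit match the $r$th derivative of $m$ at $z_i$. Put $D_q\phi=\phi^{(r)}(z_i)/r!$, and give the conditions the *ranks*

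$$\lambda_{0r}=2r,\qquad \lambda_{ir}=(2r+1)\theta_i\quad(i\ge1). \tag{2.1}$$

Let $\Lambda$ be the $(p+2)$th smallest rank, counting repetitions, and let $k=\lceil\Lambda/2\rceil$. Then $1\le k\le p+1$.

Define $H$ as the polynomial of degree at most $p$ that

$$\text{minimizes }\sum_{\lambda_q=\Lambda}\gamma_q\{D_q(H-m)\}^2\quad\text{subject to } D_q(H-m)=0\text{ for }\lambda_q<\Lambda . \tag{2.2}$$

There are at most $p+1$ constraints and at least $p+2$ conditions in all. Hence $H$ exists and is unique, by Hermite interpolation.

Finally, let $U$ be a polynomial of degree at most $p$ with $D_{0,k-1}U=1$ and $D_qU=0$ for the other $q$ of rank below $\Lambda$. Put

$$A=\pi_{0k}(c)\,D_{0k}(H-m),\qquad
B=\frac{\pi_{0,k-1}(c)}{\gamma_{0,k-1}}\sum_{\lambda_q=\Lambda}\gamma_q\,D_qU\,D_q(m-H).$$

By (2.2), $B$ does not depend on the choice of $U$.

**THEOREM 1.** *Under (A) and (B), the conditional mean of $\hat P$ converges in probability to $H$, and*

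$$b_n(x)=A_nh^{k}+B_nh^{\Lambda-k+1},\qquad A_n\to_PA,\quad B_n\to_PB. \tag{2.3}$$

*At an interior point, $A_n=O_P(h)$ if $k$ is odd, and $B_n=O_P(h)$ if $k$ is even.*

*Furthermore, $v_n^2(x)=O_P\{1/(nh)\}$. If $\Lambda<2k$ or $k=p+1$, this variance is asymptotically that of an ordinary fit of degree $k-1$ with constant bandwidth $h/\alpha(z_0)$.*

Thus the $p+1$ coefficients are handed out in order of rank, and the point of estimation keeps only $k$ of them outright. The bias is $O_P(h^e)$, with $e$ as follows.

| Position | Exponent $e$ |
|---|---|
| interior, $k$ even | $k$ |
| interior, $k$ odd | $\Lambda-k+1$ |
| boundary | $\min(k,\ \Lambda-k+1)$ |

**REMARK 1.** Without roots, $\Lambda=2p+2$ and the classical orders are recovered. For $p=1$, FG's interior expansion remains valid if every $\theta_i>2$, and their boundary expansion remains valid if every $\theta_i>3$. An ordinary inflection point gives $\theta_i=5/2$, which lies between these two values.

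## 3. Boundary effects and the optimal variable bandwidth

For odd $p$, the classical expansion leads to the choice [Fan and Gijbels (1992, 1996)]

$$\alpha=\{f\,(m^{(p+1)})^2/\sigma^2\}^{1/(2p+3)},\qquad h=h_0n^{-1/(2p+3)}, \tag{3.1}$$

with a constant $h_0>0$. The predicted MSE has order $n^{-(2p+2)/(2p+3)}$. We use (3.1) in this section and the next.

**THEOREM 2.** *Let $p=1$. Suppose that $m''$ has $N\ge1$ zeros, all simple and in $(0,1)$. At $x=ch$ with $0\le c<1/\alpha(0)$,*

$$h^{-3/2}b_n(x)\to_P-C(c)\sum_{i=1}^N\frac{\sigma(z_i)f(z_i)^{1/2}}{|m'''(z_i)|}\cdot\frac{m(z_i)-m(0)-z_im'(0)}{z_i^{5/2}}, \tag{3.2}$$

*where $C(c)>0$. If the sum is nonzero, as it always is when $N=1$, then $\mathrm{MSE}(x)$ has exact order $n^{-3/5}$ in probability.*

The curve $m(t)=(t-1/2)^3$ is an example. Its boundary bias comes from the observations within distance of order $n^{-1/2}$ of the midpoint. Their relative weight is only $h^{5/2}$, but they tilt the fitted line by $h^{1/2}$. At the boundary this line is extrapolated over a distance of order $h$.

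Flatter zeros and higher degrees affect the interior as well.

**THEOREM 3.** *The following orders are exact in probability.*

(i) *Let $p=1$, and let $m''$ have a single zero $z\in(0,1)$, with $|m''(t)|\sim a|t-z|^s$, $a>0$ and $s\ge4$. At every interior $x\ne z$, $\mathrm{MSE}(x)$ has order $n^{-3/s}$.*

(ii) *Let $p\ge3$ be odd, and let $m^{(p+1)}$ have exactly two zeros, both simple. At every $x$ strictly between them, $\mathrm{MSE}(x)$ has order $n^{-5/9}$ if $p=3$, and order $n^{-(2p-2)/(2p+3)}$ if $p\ge5$.*

In case (ii), a local cubic fit with its optimal variable bandwidth converges more slowly than a local linear fit with a constant bandwidth.

## 4. Global and local variable bandwidths

FG call $h/\alpha(X_j)$ a *global* variable bandwidth. The *local* version uses the weights $K\{(X_j-x)\alpha(x)/h\}$ in (1.1). The two have the same first-order behavior when $\alpha$ has no roots.

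**THEOREM 4.** *Let $p=1$, let $m$ be as in Theorem 2 and take $h_0^5=\int K^2/\mu_2^2$. Let $I\subset(0,1)$ be a compact interval.*

(i) *With the global bandwidth,*

$$n^{4/5}\int_I\mathrm{MSE}(x)\,dx\to_P\frac54\,\mu_2^{2/5}\Big(\int K^2\Big)^{4/5}\int_I|m''|^{2/5}\Big(\frac{\sigma^2}{f}\Big)^{4/5}.$$

(ii) *Suppose that, for some $z_i$ interior to $I$, the point $(z_i,m(z_i))$ is not on the population least squares line of $Y$ on $X$. With the local bandwidth, $\int_I\mathrm{MSE}(x)\,dx$ has exact order $n^{-1/2}$ in probability.*

The limit in (i) is the optimal value predicted by FG. The interval $I$ may contain the inflection points.

**REMARK 2.** Part (i) fails for $I=[0,1]$ whenever the sum in (3.2) is nonzero. To see this, substitute $x=ch$, truncate $h^{-3}b_n^2(ch)$ at a constant and apply bounded convergence. The zone $[0,h/\alpha(0)]$ then contributes at least a positive multiple of $h^4$, in addition to the contribution of any interior interval.

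## 5. A square root law

In this section $p=1$, $x$ is an interior point, $m\in C^4[0,1]$ and $f\in C^3[0,1]$. The function $\alpha$ has one root $z$. Put

$$g=f/\alpha^2,\qquad G(t)=m(z)-m(t)-m'(t)(z-t).$$

Thus $G(t)$ is the amount by which the tangent at $t$ misses the curve at $z$.

**THEOREM 5.** *Assume (B) with $N=1$ and $\theta_1>2/3$, and let $\alpha$ be $C^3$ near $x$. With $y=x-z$ and all functions evaluated at $x$,*

$$b_n(x)=\frac{\mu_2h^2}{f}\Big\{\frac{g\,m''}{2}+\tau\,G\,\frac{g+yg'}{y^2}\Big\}+o_P(h^2). \tag{5.1}$$

*Here $\tau=0$ if $\theta_1>2$, $\tau=1$ if $\theta_1<2$, and $\tau=\gamma_{10}y^2/(\mu_2g+\gamma_{10}y^2)$ if $\theta_1=2$.*

When $\tau>0$, the bias involves $\alpha'$, so setting it to zero gives a differential equation for $\alpha$. In the critical case $\theta_1=2$ this equation has an explicit solution. Take $z=0$, fix $\kappa>0$ and define

$$\alpha(t)=\Big[t\,f(t)\,\max\big\{|G(t)|^{1/2}-\kappa,\ \kappa\big\}\Big]^{1/2}. \tag{5.2}$$

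**THEOREM 6.** *Let $\alpha$ be given by (5.2), and let $h\to0$ and $nh^3\to\infty$. At every $x\in(0,1)$ with $|G(x)|>4\kappa^2$,*

$$b_n(x)=O_P\{h^4+(h/n)^{1/2}\},\qquad v_n^2(x)=O_P\{1/(nh)\}.$$

*In particular, $\mathrm{MSE}(x)=O_P(n^{-8/9})$ for $h=n^{-1/9}$.*

*Suppose that $\alpha$ is replaced by $\hat\alpha$, independent of the sample, with $|\hat\alpha-\alpha|\le\epsilon_n\alpha$ on $[0,1]$ and $\epsilon_n=o_P(h)$. Then the same bounds hold conditionally on $\hat\alpha$, with an extra term $O_P(h\epsilon_n)$ in the bias.*

Like Abramson's law, (5.2) does not depend on $n$ or $K$, involves the unknown curves and is clipped. Here the clipping also creates the root that makes the law work.

Since $G'(t)=tm''(t)$, almost every point with $m''\ne0$ has $G\ne0$, and so is covered once $\kappa$ is small. Estimates of $f$, $m$ and $m'$ from a separate sample, with uniform error $o_P(1)$, give an $\hat\alpha$ whose relative error is of the same order. An error of order $n^{-1/3}$ up to logarithms therefore preserves the rate up to logarithms.

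## 6. Further discussions

The expansions that FG prove for $\min\alpha>0$ are not affected by these results. Replacing $\alpha$ by $\max(\alpha,\epsilon)$ for a fixed $\epsilon>0$ removes the losses of rate in Theorems 2, 3 and 4(ii). Those theorems identify cases in which some such modification is necessary, and Theorem 4(i) identifies one in which it is not.

The rate in Theorem 6 is also available from a local cubic fit with constant bandwidth. What is new is that the local linear smoother reaches it through the choice of $\alpha$ alone.

We have not treated kernels or designs with unbounded support, or pilots computed from the same responses.

## 7. Proofs

The letter $C$ denotes positive constants that may change from line to line. Put $\omega_n=n^{-1}\sum_jW(x,X_j)\delta_{X_j}$. We repeatedly use the facts that

$$W(x,t)>0\ \Rightarrow\ |t-x|\alpha(t)<h,\qquad\text{and}\qquad |t-x|W(x,t)\le C. \tag{7.1}$$

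**PROOF OF THEOREM 1.** *Step 1: reduction to a finite problem.* Put $\eta_0=h$, $M_0=1$ and $\eta_i=M_i=h^{\theta_i}$ for $i\ge1$. By (B) and (7.1), for small $h$ each point of positive weight lies within $C\eta_i$ of one site $z_i$. Moreover $W\le C/h$ near $z_0$, and $W\le C$ near the roots.

Let $\nu_i^n$ be the part of $\omega_n/M_i$ near $z_i$, written in the variable $u=(t-z_i)/\eta_i$. These measures have uniformly bounded supports. Each moment of $\nu_i^n$ has variance $O\{1/(n\eta_i)\}$, and its mean tends to the corresponding moment of $\nu_i$ by dominated convergence.

Hence the monic orthogonal polynomials $\pi_{ir}^n$ and their squared norms $\gamma_{ir}^n$, $r\le p+1$, exist with probability tending to one and converge to $\pi_{ir}$ and $\gamma_{ir}$. For $i=0$ the error is $O_P(h)$, by the Lipschitz conditions and $nh^3\to\infty$. At an interior point $\nu_0$ is symmetric, so

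$$\pi_{0r}^n(0)=O_P(h)\qquad\text{for odd }r. \tag{7.2}$$

Define

$$L_{ir}\phi=\frac{1}{\eta_i^r\gamma_{ir}^n}\int\phi(z_i+\eta_iu)\,\pi_{ir}^n(u)\,\nu_i^n(du).$$

Taylor's theorem and orthogonality give, uniformly over bounded subsets of $C^{p+2}[0,1]$ and for $r,l\le p+1$,

$$L_{ir}\phi=D_{ir}\phi+O_P(\eta_i),\qquad
\phi(x)=\sum_{r=0}^lh^r\pi_{0r}^n(c)L_{0r}\phi+O_P(h^{l+1}). \tag{7.3}$$

The second formula is exact for polynomials of degree at most $l$.

The conditional mean $\bar P$ of $\hat P$ minimizes $\int(P-m)^2d\omega_n$. Expand orthogonally at each site and note that $M_i\eta_i^{2r}=h^{\lambda_{ir}}$. The components orthogonal to all polynomials of degree at most $p$ do not depend on $P$. Thus $\bar P$ minimizes

$$F_n(P)=\sum_{q=(i,r):\,r\le p}\gamma_q^n\,h^{\lambda_q-\Lambda}\{L_q(P-m)\}^2. \tag{7.4}$$

The only condition with $r>p$ that can have rank at most $\Lambda$ is $(0,p+1)$. If it does, it contributes a constant to (2.2) and zero to $B$. It may therefore be ignored, and at least $p+1$ conditions of rank at most $\Lambda$ remain.

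*Step 2: the limit.* Passing to subsequences, we may assume that the moments in Step 1 converge almost surely. The functionals $D_q$ with $\lambda_q<\Lambda$ are linearly independent on polynomials of degree at most $p$. By (7.3), there are polynomials $H_n\to H$ with $L_q(H_n-m)=0$ for these $q$. Then $F_n(\bar P)\le F_n(H_n)$, and the right side tends to the minimum in (2.2).

Consequently $L_q(\bar P-m)$ tends to zero if $\lambda_q<\Lambda$, and is bounded if $\lambda_q=\Lambda$. These functionals determine a polynomial in the limit, so $\bar P$ is bounded. Each of its limit points solves (2.2). Hence $\bar P\to_PH$.

*Step 3: the bias.* Fix $r<k$, so that $\lambda_{0r}<\Lambda$. Choose a polynomial $U_r$ with $D_{0r}U_r=1$ and $D_qU_r=0$ for the other $q$ of rank below $\Lambda$, taking $U_{k-1}=U$. Choose $U_r^n\to_PU_r$ satisfying the same equations with $L_q$ in place of $D_q$.

The derivative of (7.4) at $\bar P$ in the direction $U_r^n$ vanishes. Therefore

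$$L_{0r}(\bar P-m)=h^{\Lambda-2r}\Big\{\gamma_{0r}^{-1}\sum_{\lambda_q=\Lambda}\gamma_qD_qU_r\,D_q(m-H)+o_P(1)\Big\}. \tag{7.5}$$

Apply (7.3) with $\phi=\bar P-m$ and $l=k$. The term $r=k$ and the remainder give $A_nh^k$, where

$$A_n=\pi_{0k}^n(c)L_{0k}(\bar P-m)+O_P(h).$$

The terms $r<k$ give $B_nh^{\Lambda-k+1}$. Here $B_n$ is $\pi_{0,k-1}^n(c)$ times the braces in (7.5) for $r=k-1$, plus $O_P(h)$. This proves (2.3), and (7.2) gives the interior bounds.

*Step 4: the variance.* Regard the $\pi_q^n$ with $r\le p$ as functions supported near their own sites, and normalize them in $L^2(\omega_n)$. In this orthonormal system a polynomial $P$ has coordinates $(\gamma_q^nh^{\lambda_q})^{1/2}L_qP$. Let $\Pi$ be the orthogonal projection onto the space of these vectors, and let $\mathbf e_q$ be the unit vectors.

Let $\xi$ be the vector of inner products of the errors $Y_j-m(X_j)$ with the system. The conditional variance of $\xi_q$ is at most $C/n$ times the largest weight at its site. It is thus at most $C/(nh)$ at $z_0$ and $C/n$ at the roots. By (7.3),

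$$\hat m(x)-\bar P(x)=\sum_{r\le p}\pi_{0r}^n(c)(\gamma_{0r}^n)^{-1/2}\langle\Pi\mathbf e_{0r},\xi\rangle ,$$

so $v_n^2(x)=O_P\{1/(nh)\}$.

If $r<k$, the normalized coordinate vector of $U_r^n$ tends to $\mathbf e_{0r}$, whence $\Pi\mathbf e_{0r}\to_P\mathbf e_{0r}$. A polynomial with coefficient norm one has a coordinate vector of length at least $h^{\Lambda/2}/C$, while its $(0,r)$ coordinate is at most $Ch^r$. Hence $\Pi\mathbf e_{0r}\to_P0$ if $2r>\Lambda$.

When $\Lambda<2k$ or $k=p+1$, these two cases cover every $r\le p$. Up to a term of conditional variance $o_P\{1/(nh)\}$, the sum is then $\sum_{r<k}\pi_{0r}^n(c)(\gamma_{0r}^n)^{-1/2}\xi_{0r}$. This is the error of the fit of degree $k-1$ to the observations near $z_0$. By the law of large numbers, $nh$ times its variance has the same limit as for the constant bandwidth $h/\alpha(z_0)$. □

**PROOF OF THEOREM 2.** Condition (B) holds with $\theta_i=5/2$ and $a_i^{5/2}=f(z_i)^{1/2}|m'''(z_i)|/\sigma(z_i)$. The smallest ranks are $0,2,5/2$. Thus $\Lambda=5/2$, $k=2$, $H$ is the tangent at $0$ and $U(t)=t$.

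A change of variable gives

$$\gamma_{i0}=\tfrac52\,f(z_i)\,a_i^{-5/2}z_i^{-7/2}\int|u|^{5/2}K(u)\,du .$$

Hence (2.3) yields (3.2), with $C(c)=-\frac52\pi_{01}(c)\gamma_{01}^{-1}\int|u|^{5/2}K(u)\,du$. Since $c<1/\alpha(0)$, the measure $\nu_0$ is a kernel centered at $c$ and truncated on the left. Its mean exceeds $c$, so $\pi_{01}(c)<0$.

If $N=1$, then $m''$ has a strict sign on $[0,z_1)$, and the sum is nonzero. Finally, $h^3$ has order $n^{-3/5}$ and dominates the variance. □

**PROOF OF THEOREM 3.** Square brackets denote divided differences. A divided difference of order $l$, with nodes not all equal, is nonzero if $m^{(l)}$ has a strict sign in the open interval spanned by the nodes.

(i) Here $\theta_1=5/(2s)$ and $3\theta_1<2$. The smallest ranks are $0,\theta_1,3\theta_1$, so $\Lambda=3\theta_1$ and $k=1$. The line $H$ is the chord through $x$ and $z$, and $U(t)=(t-z)/(x-z)$. Therefore $B=-\gamma_{11}m[x,z,z]/\gamma_{00}\ne0$. Since $A_nh=O_P(h^2)$, the squared bias has exact order $h^{6\theta_1}$, that is, $n^{-3/s}$.

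(ii) Both roots have $\theta_i=p+3/2$. If $p=3$, the smallest ranks are $0,2,4,9/2,9/2$, so $\Lambda=9/2$ and $k=3$. Put

$$d_i=z_i-x,\qquad \zeta_i=m[x,x,x,z_i],\qquad w_i=\gamma_{i0}d_i^6.$$

Then $H$ is the quadratic Taylor polynomial at $x$ plus $\bar\zeta(t-x)^3$, where $\bar\zeta=\sum w_i\zeta_i/\sum w_i$. With $U(t)=(t-x)^2$,

$$B=\frac{\pi_{02}(0)}{\gamma_{02}}\cdot\frac{w_1w_2}{w_1+w_2}\Big(\frac1{d_1}-\frac1{d_2}\Big)(z_1-z_2)\,m[x,x,x,z_1,z_2]\ne0 .$$

The bias therefore has exact order $h^{5/2}$.

If $p\ge5$, exactly $p+1$ ranks lie below $2p-2$, namely $p-1$ at $x$ and one at each root. Thus $\Lambda=2p-2$, $k=p-1$ and $H$ is a Hermite interpolant. Its remainder formula gives

$$A=-\pi_{0k}(0)\,(x-z_1)(x-z_2)\,m[x,\dots,x,z_1,z_2],$$

with $x$ repeated $p$ times. Since $k$ is even, $\pi_{0,k-1}(0)=0$. Consecutive orthogonal polynomials have no common zero, so $A\ne0$. The bias has exact order $h^{p-1}$.

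In all three cases the squared bias dominates the variance. □

From now on $p=1$. Put $R(t)=m(t)-m(x)-m'(x)(t-x)$ and

$$S_l=\int(t-x)^l\,\omega_n(dt),\qquad Q(t)=\frac{S_2-S_1(t-x)}{S_0S_2-S_1^2}.$$

The smoother reproduces lines, and $\int Q^2d\omega_n=Q(x)$. Therefore

$$b_n(x)=\int QR\,d\omega_n,\qquad v_n^2(x)\le Cn^{-1}Q(x)\sup_tW(x,t). \tag{7.6}$$

**PROOF OF THEOREM 4.** (i) At each $x\in I$ that is not a root, Theorem 1 applies with $\Lambda=5/2$, $k=2$ and $A=\mu_2m''(x)/\{2\alpha^2(x)\}$. Hence $n^{4/5}\mathrm{MSE}(x)$ converges in probability to the claimed integrand, constant included, which is bounded.

By truncation and bounded convergence, it suffices to show that, with probability tending to one,

$$\mathrm{MSE}(x)\le Ch^4+\Psi_n(x)\ \text{ on }I,\qquad\text{where }\int_I\Psi_n=o_P(h^4). \tag{7.7}$$

Let $d(t)$ be the distance from $t$ to the nearest root. Then $|m''|$ is comparable to $d$, and $\alpha$ to $d^{2/5}$. Put

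$$\delta=h^{5/7},\qquad\rho=\max\{d(x),\delta\},\qquad\beta=h\rho^{-2/5},$$

so that $h\le\beta\le\delta\le\rho$. The constants below do not depend on $x\in I$.

*Near and far points.* Suppose that $W(x,t)>0$ and $d(t)>|t-x|/2$. Then $d(x)\le3d(t)$, and (7.1) gives both $|t-x|\le Ch\,d(x)^{-2/5}$ and $|t-x|^{7/5}\le Ch$. Hence $|t-x|\le C_0\beta$ for a constant $C_0\ge1$.

Call a point of positive weight *near* if $|t-x|\le C_0\beta$, and *far* otherwise. A far point has $d(t)\le|t-x|/2$, and therefore $|t-x|\ge2\rho/3$. By (7.1) and Taylor's theorem, it satisfies

$$d(t)\le C(h/\rho)^{5/2}\le C\beta^2/\rho\le C\delta,\qquad |R(t)|\le C|t-x|^3. \tag{7.8}$$

A near point satisfies $d(t)\le C\rho$ and $|R(t)|\le C\beta^2\rho\le Ch^2$. For points of both kinds, $W(x,t)\le C/\beta$.

*The design matrix.* Fix a small $\epsilon>0$. Consider the interval of points at distance between $\epsilon\beta$ and $2\epsilon\beta$ from $x$, on the side away from the nearest root. There $d(t)$ is comparable to $\rho$ and $|t-x|\alpha(t)\le h/2$, so $W\ge1/(C\beta)$.

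By Chernoff's bound on a grid, with probability tending to one, every subinterval of $[0,1]$ of length at least $\epsilon h/3$ has empirical mass comparable to its length. We work on this event. Using the outer thirds of the interval just described, we obtain, for every line $P$,

$$\int P^2d\omega_n\ge C^{-1}\{P(x)^2+\beta^2(P')^2\}.$$

It follows that $S_0S_2-S_1^2\ge\beta^2/C$, that $Q(x)\le C$, and that $|Q'|\le C\min(1/\beta,|S_1|/\beta^2)$.

By (7.6), $v_n^2(x)\le C/(nh)\le Ch^4$. The near points have $\omega_n$-mass at most $C$, so they contribute at most $Ch^2$ to the bias.

*The far points.* By (7.1) and (7.8), their contribution to the bias is at most $C(Z_2+|S_1|\beta^{-2}Z_3)$, where

$$Z_l=n^{-1}\sum_j1\{d(X_j)\le C\delta\}\min\{1,h/\alpha(X_j)\}^l$$

does not depend on $x$. Direct integration gives $EZ_2\le Ch^2\delta^{1/5}$ and $EZ_3\le Ch^{5/2}$.

We claim that $|ES_1|\le C\beta^2/\rho$. By (7.8) the far points form a set of length at most $C\beta^2/\rho$, so (7.1) bounds their part.

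The near part is at most $C\beta$, which suffices if $\rho\le2C_0\beta$. Otherwise $|\alpha(t)/\alpha(x)-1|\le C\beta/\rho$ for $|t-x|\le C_0\beta$. There $W(x,t)f(t)$ differs from an even function of $t-x$ by at most $C/\rho$, and the claim follows.

Also $\operatorname{var}S_1\le C/n$ by (7.1). Hence

$$E\int_IS_1^2\beta^{-4}dx\le C\int_I\rho^{-2}dx+\frac{C}{nh^4}\le\frac C\delta .$$

The squared contribution of the far points thus has integral $O_P(h^4\delta^{2/5}+h^5/\delta)=O_P(h^{30/7})$. This proves (7.7).

(ii) Now put $\beta=\min\{1,h/\alpha(x)\}$. The local weights, divided by $\beta$, vanish for $|t-x|>\beta$ and are at most $C/\beta$. They exceed $1/(C\beta)$ on an interval of length $\beta/C$. The design matrix argument above gives, uniformly on $I$,

$$v_n^2(x)\le C/(nh),\qquad |b_n(x)|\le C\beta^2\{d(x)+\beta\}\le C(h^2+\beta^3).$$

Since $\int_I\beta^6dx\le Ch^{5/2}$, the integrated MSE is $O_P(n^{-1/2})$.

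For the lower bound, let $|x-z_i|\le\epsilon h^{5/2}$. All weights $K\{(X_j-x)\alpha(x)/h\}$ are then within $C\epsilon^{2/5}$ of $K(0)$. Uniformly in such $x$, the mean fitted line is within $C\epsilon^{2/5}+o_P(1)$ of the population least squares line. For small fixed $\epsilon$, the bias is therefore bounded away from zero on an interval of length $2\epsilon h^{5/2}$, with probability tending to one. □

The last two proofs use an expansion of the kind given by Hall (1990).

**LEMMA 1.** *Let $f$ and $\alpha$ be $C^3$ and positive near an interior point $x$. Let $\phi\in C^4$ with $\phi(x)=0$. For a sufficiently small fixed neighborhood $J$ of $x$,*

$$\int_JW(x,t)\phi(t)f(t)\,dt=\mu_2h^2\{\phi'g'+\tfrac12\phi''g\}(x)+O(h^4).$$

**PROOF.** The substitution $v=(t-x)\alpha(t)$ turns the integral into $\int K(u)F(hu)\,du$, where

$$F(v)=v\cdot\frac{\phi(t)}{t-x}\cdot\frac{f(t)}{\alpha(t)+(t-x)\alpha'(t)} .$$

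Each of the last two factors is a quadratic polynomial in $v$ plus $O(|v|^3)$. The coefficient of $v^2$ in $F$ is $\{\phi'g'+\frac12\phi''g\}(x)$, and the odd powers integrate to zero. □

**PROOF OF THEOREM 5.** If $\theta_1>2$, Theorem 1 applies with $k=2$ and gives (5.1).

Otherwise $\Lambda=2$ and $H(x)=m(x)$. Put $\Delta=H'-m'(x)$, so that $H(z)-m(z)=-G-y\Delta$. If $\theta_1<2$, this difference vanishes. If $\theta_1=2$, then $\Delta$ minimizes $\gamma_{01}\Delta^2+\gamma_{10}(G+y\Delta)^2$, where $\gamma_{01}=\mu_2g$. In both cases $\Delta=-\tau G/y$.

Use (7.3) with $l=2$ and $\phi=\bar P-m$. We evaluate its three terms up to $o_P(h^2)$.

The term $r=2$ is $\mu_2h^2gm''/(2f)$. By Lemma 1 and $nh^3\to\infty$,

$$h\pi_{01}^n(0)=-\mu_2h^2g'/f+o_P(h^2),$$

so the term $r=1$ is $-\mu_2h^2g'\Delta/f$.

For $r=0$, differentiate (7.4) in the direction of the line on which $L_{00}$ equals $1$ and $L_{10}$ equals $0$. Its slope tends to $1/y$. Since $h^{3\theta_1}=o(h^2)$ and $\gamma_{00}=f$, we obtain $L_{00}\phi=-\mu_2h^2g\Delta/(fy)+o_P(h^2)$. The three terms add up to (5.1). □

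**PROOF OF THEOREM 6.** The only root of (5.2) is $0$, and $\alpha^2(t)=\kappa tf(t)$ near it. The points of positive weight lie within $Ch$ of $x$ or in $[0,Ch^2]$. Since $K$ and $f$ are Lipschitz, the latter have expected total weight

$$f(0)\int_0^\infty\frac{\sqrt{\kappa f(0)t}}{h}\,K\Big(\frac{x\sqrt{\kappa f(0)t}}{h}\Big)dt+O(h^4)=\mu_2h^2a+O(h^4),\qquad a=\frac1{\kappa x^3}.$$

At these points $t-x=-x+O(h^2)$ and $R(t)=G(x)+O(h^2)$.

Put $T_l=\int(t-x)^lR(t)\,\omega_n(dt)$. By (7.1), each of $S_1,S_2,T_0,T_1$ is an average of bounded variables that are nonzero with probability $O(h)$. Each therefore has variance $O(h/n)$. Adding the contribution from Lemma 1 gives

$$\frac{(S_1,S_2,T_0,T_1)}{\mu_2h^2}=\big(g'-ax,\ \ g+ax^2,\ \ \tfrac12gm''+aG,\ \ -axG\big)+O_P(\chi_n), \tag{7.9}$$

where $\chi_n=h^2+(nh^3)^{-1/2}\to0$. Also $S_0\to_Pf(x)$. Hence

$$\frac{S_2T_0-S_1T_1}{\mu_2^2h^4}=\tfrac12gm''(g+ax^2)+aG\,(xg)'+O_P(\chi_n). \tag{7.10}$$

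Let $\psi=|G|^{1/2}$. Near $x$ we have $tg(t)=1/\{\psi(t)-\kappa\}$. Moreover, at $x$,

$$G\psi'=\psi G'/2=\psi xm''/2 .$$

The two leading terms in (7.10) are therefore

$$\frac{\psi m''}{2\kappa x^2(\psi-\kappa)^2}\qquad\text{and}\qquad-\frac{\psi m''}{2\kappa x^2(\psi-\kappa)^2},$$

and they cancel. Since $(S_0S_2-S_1^2)/h^2$ tends in probability to $\mu_2f(g+ax^2)>0$,

$$b_n(x)=\frac{S_2T_0-S_1T_1}{S_0S_2-S_1^2}=O_P(h^2\chi_n).$$

Further, $Q(x)\to_P1/f(x)$, and (7.6) gives the variance bound.

Finally, condition on $\hat\alpha$; we may assume that $\epsilon_n\le1/2$. The function $|u|K(u)$ is Lipschitz with compact support. Replacing $\alpha$ by $\hat\alpha$ therefore changes $|t-x|W(x,t)$ by at most $C\epsilon_n$. The change occurs only on the set $\{t:|t-x|\alpha(t)\le2h\}$, which has length $O(h)$. On this set $W$ itself changes by at most $C\epsilon_n/h$.

Thus we still have $S_0\to_Pf(x)$, and (7.9) holds with $\chi_n+\epsilon_n/h$ in place of $\chi_n$. The rest of the argument is unchanged. □
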